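# Eulerian Accelerated-JKO: Square-Root Acceleration without Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

The JKO scheme samples a target $\pi\propto e^{-V}$ through proximal steps in Wasserstein space. Momentum is known to reduce the number of steps when $V$ is convex, but the targets on which it is used are rarely log-concave. We prove a full square-root speed-up without convexity. Let $V$ be $L$-smooth, let $\pi$ have Cheeger constant $\psi$, and put $\kappa=L/\psi^2$. With step size $1/L$, JKO needs order $\kappa\,\mathrm{KL}(\rho_0\|\pi)$ steps in the worst case. We introduce EA-JKO, which uses the same proximal step but stores momentum in space instead of on particles. In every dimension, its iterates satisfy $\sum_k H^2(\rho_k,\pi)\le C\sqrt\kappa\,\mathrm{KL}(\rho_0\|\pi)$, where $H$ is the Hellinger distance and $C$ is universal. This is optimal among schemes of bounded speed. The same construction takes any reversible Markov kernel of conductance $\Phi$ from Cheeger's bound $\Phi^{-2}$ to $\Phi^{-1}$ by an explicit local rule.

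## 1 Introduction

The Jordan–Kinderlehrer–Otto (JKO) scheme minimizes the KL divergence by proximal steps on $\mathcal P_2(\mathbb R^d)$ (Jordan et al., 1998). Neural samplers built on it train one block per step (Hertrich & Gruhlke, 2025). For an $L$-smooth potential, a step is guaranteed to be a convex problem in the transport map when its size is at most $1/L$. The number of steps of that size is therefore a natural measure of cost.

Accelerated flows (Taghvaei & Mehta, 2019; Wang & Li, 2022) suggest that momentum should replace this number by its square root. The Accelerated-JKO scheme (A-JKO) and its implicit variant discretize these flows and improve on JKO samplers for Lennard-Jones systems (Anonymous, 2026; Lee & Nitanda, 2026). Their analysis concerns vanishing step sizes and assumes regularity of the iterates. The accelerated rates that motivate them require convexity, which such targets lack.

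Convexity may seem indispensable, since in Euclidean space a Polyak–Łojasiewicz inequality does not permit acceleration (Yue et al., 2023). For sampling, the standard replacement for convexity is isoperimetry. This leads to our question:

> *Can momentum give the JKO scheme a square-root speed-up, at a fixed step size, for smooth targets that only satisfy an isoperimetric inequality?*

We show that it can, if the momentum stays at the place where it was generated.

**Contributions.**

- We propose Eulerian Accelerated-JKO (EA-JKO), in which the target enters only through ordinary JKO steps. Its energy inequality needs no convexity and no assumption on the iterates.
- We prove a dimension-free bound of order $\sqrt\kappa$ from every initial law in $\mathcal P_2$ with finite KL divergence (Theorem 1). JKO needs order $\kappa$, and no scheme of bounded speed improves on our bound (Proposition 2).
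- We obtain logarithmic dependence on the accuracy by adding rejection steps (Corollary 1), and we extend the speed-up to all reversible Markov kernels (Theorem 2).

## 2 Related Work

**Momentum in Wasserstein Space** The accelerated rates of Tang et al. (2026), Ushiyama et al. (2026), Nylöf et al. (2026) and Monmarché (2026) assume convexity along transport paths. For underdamped Langevin dynamics with spectral gap $\lambda$ and $\nabla^2V\succeq-K$, Cao et al. (2023) obtain a rate of order $\lambda/\sqrt{\lambda+K}$. When $K\asymp L$, this amounts to $L/\lambda$ time intervals of length $L^{-1/2}$, which is the unaccelerated count. Li & Lu (2026) prove entropic acceleration when $K$ is smaller than the Talagrand constant. We allow $K=L$.

**Beyond Cheeger's Quadratic Bound** Chen et al. (1999) lift a finite Markov chain so that it mixes in $O(\Phi^{-1}\log(1/\pi_{\min}))$ steps. This is the closest result to ours. Their lift is built from the solution of a global multicommodity flow problem, whereas our momentum is accumulated from the past steps of the sampler. Second-order diffusion schemes (Muthukrishnan et al., 1998) gain a square root, but their iterates can be negative and so need not be laws of particles. Capacity releasing diffusion (Wang et al., 2017) avoids the quadratic loss in graph clustering. Birth-death dynamics (Lu et al., 2019) and Wasserstein mirror flows (Deb et al., 2023) dispense with log-concavity by relocating mass or by changing the metric.

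**Borrowed Ideas** Treating momentum as an online learner in nonconvex optimization follows Cutkosky et al. (2023). Using an exponentially distributed step length in place of convexity follows Zhang & Cutkosky (2024). Our matching step is a form of dual averaging (Nesterov, 2009). The new difficulty is that the learner's norm depends on an evolving, unbounded density. We resolve it with a buffer of resting particles.

## 3 Preliminaries

**Isoperimetry** We identify measures with their densities and write $H^2(\rho,\pi)=\int(\sqrt\rho-\sqrt\pi)^2$. The letters $c,C$ denote positive universal constants.

**Assumption 1 (Target).** The potential $V$ is smooth, $\|\nabla^2V\|_{\rm op}\le L$, and for some $\psi>0$,
$$\psi\int|f-\operatorname{med}_\pi f|\,d\pi\le\int|\nabla f|\,d\pi\qquad\text{for all }f\in W^{1,1}(\pi).\tag{1}$$

We fix a step size $s\le1/L$ and set $\kappa=1/(s\psi^2)$. Decreasing $\psi$ if necessary, we assume $\kappa\ge1$. For example, suppose $V$ is an $m$-strongly convex function plus a perturbation of oscillation $B$. Then (1) holds with $\psi=ce^{-B}\sqrt m$, however many local minima $V$ has.

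**JKO and A-JKO** For $\mu\in\mathcal P_2(\mathbb R^d)$, let
$$\mathrm{JKO}(\mu)=\arg\min_\rho\Big\{\tfrac12W_2^2(\mu,\rho)+s\,\mathrm{KL}(\rho\|\pi)\Big\}.$$
We extend this map to other masses by $\mathrm{JKO}(a\mu)=a\,\mathrm{JKO}(\mu)$. Write $\iota$ for the identity and $T_k$ for the Brenier map of the $k$-th proximal step. With constant parameters, A-JKO reads
$$Y_k=X_k+u_k(X_k),\qquad X_{k+1}=T_k(Y_k),\qquad u_{k+1}(X_{k+1})=\beta\big(u_k(X_k)+X_{k+1}-Y_k\big).\tag{2}$$
Thus each particle carries its momentum from $X_k$ to $X_{k+1}$.

## 4 Acceleration without Log-Concavity

### 4.1 Eulerian Accelerated-JKO

Each particle is either *active* or resting in a *buffer*. These two populations have densities $\sigma_k$ and $\nu_k$, and the law of the sampler is $\rho_k=\sigma_k+\nu_k$. The momentum is a vector-valued density $J_k$. Velocity fields belong to the convex set
$$\mathcal U=\big\{u:\mathbb R^d\to\mathbb R^d\ :\ \sup|u|\le\sqrt s/4,\ \ \mathrm{Lip}(u)\le1/4\big\}.$$

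**Definition 1 (EA-JKO).** Fix an integer $n\ge8$ and put $\beta=1-1/n$. Start from $\sigma_0=\nu_0=\rho_0/2$ and $J_0=0$. Round $k$ has five steps.

1. *(Matching)* Choose $u_k\in\arg\min_{u\in\mathcal U}\int\big(\tfrac12|u|^2\nu_k-u\cdot J_k\big)dx$.
2. *(Extrapolation)* Each active particle follows $\dot x=u_k(x)$ for an independent exponential time of mean one. Let $\mu_k$ be the resulting density of active particles.
3. *(Proximal)* Set $\tilde\sigma_k=\mathrm{JKO}(\mu_k)=(T_k)_\sharp\mu_k$.
4. *(Momentum)* Set $J_{k+1}=\beta\big(J_k+\tfrac18(\iota-T_k^{-1})\,\tilde\sigma_k\big)$.
5. *(Buffer)* A particle at $x$ changes population with probability $p_k(x)$, which is $1/2$ if $\tilde\sigma_k(x)>\nu_k(x)$ and $1/n$ otherwise:
$$\sigma_{k+1}=(1-p_k)\tilde\sigma_k+p_k\nu_k,\qquad \nu_{k+1}=(1-p_k)\nu_k+p_k\tilde\sigma_k.$$

The matching step is a convex least-squares fit of $J_k/\nu_k$ on the buffer. Formally, if its constraints are inactive and $\nu_{k+1}\approx\nu_k\approx\tilde\sigma_k$, then
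$$u_{k+1}\approx\beta\big(u_k+\tfrac18(\iota-T_k^{-1})\big).$$
Up to the factor $1/8$, this is (2) with the old field read at the same point of space instead of at the same particle.

Each change to A-JKO has a specific role.

- The flux of a JKO step equals $-s\pi\nabla(\tilde\sigma_k/\pi)$, which is linear in $\tilde\sigma_k$. Adding fluxes at a fixed point therefore gives the gradient of a moving average, amplified by a factor of order $n$. Isoperimetry bounds this gradient from below.
- The exponential flow time lets convexity of KL under mixtures replace geodesic convexity. Since $u_k$ is Lipschitz, its flow maps never fold.
- The buffer supplies the inertia of the momentum. It never shrinks faster than the friction factor $\beta$. It grows quickly where active particles accumulate, and the entropy produced by this growth pays for the error of the explicit momentum update.

### 4.2 Convergence

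**Proposition 1 (Well-posedness and total energy; abbreviated).** *Let $\rho_0\in\mathcal P_2(\mathbb R^d)$ have finite KL divergence. Every round of EA-JKO is well defined. The sum of the entropies of the two populations and a kinetic energy is nonincreasing. In particular, $\mathrm{KL}(\rho_k\|\pi)\le\mathrm{KL}(\rho_0\|\pi)$.*

The full statement is Proposition 3 in Appendix A. Our main result follows from it.

**Theorem 1 (Square-root acceleration).** *Let Assumption 1 hold, let $s\le1/L$, and let $\rho_0\in\mathcal P_2(\mathbb R^d)$ have finite KL divergence. For every $n\ge8$, EA-JKO satisfies*
$$\sum_{k=0}^\infty H^2(\rho_k,\pi)\le C\Big(n+\frac\kappa n\Big)\mathrm{KL}(\rho_0\|\pi).$$
*For $n=\max(8,\lceil\sqrt\kappa\,\rceil)$, the sum is at most $C\sqrt\kappa\,\mathrm{KL}(\rho_0\|\pi)$.*

With this choice of $n$, all but $C\sqrt\kappa\,\mathrm{KL}(\rho_0\|\pi)/\delta$ of the iterates have $H^2(\rho_k,\pi)\le\delta$.

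We say that a scheme has *bounded speed* if each round moves the particles by at most $\sqrt s$ in mean and then applies JKO to some part of the resulting measure. The moves may depend on the target in any way. Both JKO and EA-JKO have bounded speed.

**Proposition 2 (Lower bounds).** *For all $\kappa,\Delta\ge C$, there are a target on $\mathbb R$ satisfying Assumption 1 with $L=1$ and $\psi=\kappa^{-1/2}$, and a law $\rho_0\in\mathcal P_2(\mathbb R)$ with $\mathrm{KL}(\rho_0\|\pi)\le\Delta$, such that for $s=1$:*

1. *JKO has $\sum_kH^2(\rho_k,\pi)\ge c\,\kappa\Delta$.*
2. *Every scheme of bounded speed has $\sum_kH^2(\rho_k,\pi)\ge c\sqrt\kappa\,\Delta$.*

Theorem 1 is proved in Appendix A and Proposition 2 in Appendix B.

**Remark 1 (Comparison with the spectral gap).** Let $s=1/L$, let $\psi$ be the best constant in (1), and let $\lambda$ be the spectral gap. The inequalities of Cheeger and Buser give $\psi^2/4\le\lambda\le C\psi\sqrt L$ (Ledoux, 2004). Hence $\sqrt\kappa$ is never larger in order than the unaccelerated count $L/\lambda$. It is the square root of that count when $\lambda\asymp\psi^2$, as for bounded perturbations of log-concave targets. Across a single high barrier one can have $\lambda\approx\psi\sqrt L$, and Theorem 1 then gives no gain.

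## 5 EA-JKO Sampler

### 5.1 Rejection Steps

As in Hertrich & Gruhlke (2025), proximal steps can be interleaved with rejection steps. A *stage* runs EA-JKO for $N$ rounds and takes each sample at a uniformly random round, which gives the law $\bar\rho=\frac1N\sum_{k<N}\rho_k$. It then accepts the sample with probability $\min(1,2\pi/\bar\rho)$. The next stage starts from the law of the accepted samples. Unlike Definition 1, this step uses the normalizing constant of $\pi$.

**Corollary 1 (High accuracy).** *In the setting of Theorem 1, let $0<\delta\le1/2$. Then $O(\log(1/\delta))$ stages reach KL divergence at most $\delta$ with*
$$O\Big(\sqrt\kappa\,\big(\mathrm{KL}(\rho_0\|\pi)+\log(1/\delta)\big)\Big)$$
*JKO steps in total. A sample survives all stages with probability at least $0.96$.*

### 5.2 Reversible Markov Kernels

Let $M$ be a $\pi$-reversible Markov kernel on a Polish space, and let $Q(dx,dy)=\pi(dx)M(x,dy)$. Suppose that $Q(A\times A^c)\ge\Phi\min\{\pi(A),\pi(A^c)\}$ for all measurable $A$, where $0<\Phi\le1$.

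Keep the initialization and the buffer step of Definition 1. Write $b_k=2\,d\nu_k/d\pi$ and $g_k=2\,d\tilde\sigma_k/d\pi$. The momentum is now an antisymmetric function $j_k(x,y)$ with $j_0=0$. Replace steps 1–4 by the following.

- Let $u_k(x,y)$ be $2j_k(x,y)/(b_k(x)+b_k(y))$ clipped to $[-\frac14,\frac14]$, with $0/0=0$.
- Obtain $\tilde\sigma_k$ by letting each active particle jump with rates $(1+u_k(x,y))M(x,dy)$ for an exponential time of mean one.
- Set $j_{k+1}(x,y)=\beta\big(j_k(x,y)+\frac18(g_k(x)-g_k(y))\big)$.

A round uses at most $5/4$ proposals from $M$ per particle on average. The bias of a jump depends only on the history of the densities at its two endpoints. It does not depend on the normalization of $\pi$.

**Theorem 2 (Mixing at the conductance rate).** *For every $n\ge8$ and every $\rho_0$ with finite KL divergence,*
$$\sum_{k=0}^\infty H^2(\rho_k,\pi)\le C\Big(n+\frac1{n\Phi^2}\Big)\mathrm{KL}(\rho_0\|\pi).$$

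On a finite space, take $n\asymp1/\Phi$. From any initial state, the average of the first $C\Phi^{-1}\log(1/\pi_{\min})$ laws is then within total variation $1/4$ of $\pi$. This is the order achieved by the globally designed lifts of Chen et al. (1999). Both results of this section are proved in Appendix C.

## 6 Conclusion

Smoothness and isoperimetry suffice for a square-root acceleration of the JKO scheme, and the resulting bound is optimal at bounded speed. Our results concern exact proximal, matching and buffer steps on laws. They count JKO steps, not evaluations of $\nabla V$, and they do not cover the error of a finite population or a trained network. Whether the particle-borne momentum (2) can attain the same rate is not settled here.

## A Proofs

### A.1 Normalization and Notation

After the change of variables $x\mapsto x/\sqrt s$, we may assume $s=1$, $\|\nabla^2V\|_{\rm op}\le1$ and $\psi=\kappa^{-1/2}$. Put $\varepsilon=1/n$ and $\Delta=\mathrm{KL}(\rho_0\|\pi)$, and define
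$$h_k=\frac{2\sigma_k}\pi,\qquad g_k=\frac{2\tilde\sigma_k}\pi,\qquad b_k=\frac{2\nu_k}\pi,\qquad j_k=\frac{2J_k}\pi,\qquad e_k=\sqrt{g_k}-\sqrt{b_k}.$$
Conservation of mass gives $\int(g_k+b_k)\,d\pi=2$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the pairing and norm of $L^2(\pi)$, and $\|v\|_b^2=\int|v|^2b\,d\pi$. Let $\phi(z)=z\log z-z+1$. For $f\ge0$, set
$$\mathrm{Ent}(f)=\int\phi(f)\,d\pi,\qquad I(f)=\int\frac{|\nabla f|^2}f\,d\pi=4\|\nabla\sqrt f\|^2.$$
Both functionals are convex. From $\log\sqrt z\ge1-1/\sqrt z$ we get $\phi(z)\ge(\sqrt z-1)^2$. The Cauchy–Schwarz inequality gives
$$|\langle w,\nabla g\rangle|\le\|w\|_g\,I(g)^{1/2}.\tag{3}$$

### A.2 A Single Extrapolation and Proximal Step

**Lemma 1.** *Let $h\pi$ be a nonzero finite measure with finite second moment and $\mathrm{Ent}(h)<\infty$. Let $\mu$ be its extrapolation along $u\in\mathcal U$, and let $g\pi=\mathrm{JKO}(\mu)=T_\sharp\mu$. Then $g\in W^{1,1}(\pi)$, $\nabla g=(T^{-1}-\iota)g$, and*
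$$\mathrm{Ent}(g)+\tfrac14I(g)\le\mathrm{Ent}(h)+\langle u,\nabla g\rangle.\tag{4}$$

*Proof.* The densities $g$ and $h$ have equal mass, so the claim is invariant under multiplying both by a constant. We may therefore assume that $\sigma=h\pi$ is a probability measure. Let $\Psi_t$ be the flow of $u$. Each $\Psi_t$ is bi-Lipschitz and $|\Psi_t-\iota|\le t/4$. Hence
$$\mu=\int_0^\infty e^{-t}(\Psi_t)_\sharp\sigma\,dt$$
is absolutely continuous and belongs to $\mathcal P_2$.

**Optimality condition.** The proximal minimizer exists and is unique, since KL is strictly convex with narrowly compact sublevel sets and $W_2^2(\mu,\cdot)$ is convex and lower semicontinuous. Perturbing it by $\iota+t\zeta$, with $\zeta\in C_c^\infty$, gives the Euler–Lagrange equation of Jordan et al. (1998):
$$\int\big(\nabla V\cdot\zeta-\nabla\cdot\zeta+\zeta\cdot(\iota-T^{-1})\big)g\,d\pi=0.$$
This says that $\nabla g=(T^{-1}-\iota)g$. Thus $I(g)=W_2^2(\mu,g\pi)<\infty$ and $g\in W^{1,1}(\pi)$.

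**Descent.** Let $F(\mu')=\min_\rho\{\mathrm{KL}(\rho\|\pi)+\frac12W_2^2(\mu',\rho)\}$. The expression being minimized is jointly convex under mixtures, so $F$ is convex under mixtures. The exponential law has no memory, and therefore
$$\mu=e^{-t}(\Psi_t)_\sharp\mu+(1-e^{-t})\sigma^t,$$
where $\sigma^t$ is a mixture of the laws $(\Psi_r)_\sharp\sigma$ with $r\le t$.

Using $\sigma$ as a competitor gives $F(\sigma^t)\le\mathrm{Ent}(h)+t^2$. Now let $Y\sim\mu$ and $X=T(Y)$. Using $g\pi$ as a competitor gives
$$F((\Psi_t)_\sharp\mu)\le\mathrm{Ent}(g)+\tfrac12\mathbb E|\Psi_t(Y)-X|^2=F(\mu)+t\,\mathbb E[(Y-X)\cdot u(Y)]+O(t^2).$$
Apply convexity of $F$ to the decomposition of $\mu$, subtract $e^{-t}F(\mu)$, divide by $t$, and let $t\downarrow0$. We obtain
$$F(\mu)\le\mathrm{Ent}(h)+\mathbb E[(Y-X)\cdot u(Y)]\le\mathrm{Ent}(h)+\mathbb E[(Y-X)\cdot u(X)]+\tfrac14\mathbb E|Y-X|^2.$$
By the optimality condition, the last two terms are $\langle u,\nabla g\rangle$ and $\frac14I(g)$. Since $F(\mu)=\mathrm{Ent}(g)+\frac12I(g)$, this proves (4). □

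### A.3 Total Energy

Define the kinetic energy
$$K(j,b)=\max_{u\in\mathcal U}\Big\{\langle u,j\rangle-\tfrac12\|u\|_b^2\Big\}\ge0.$$
For integrable $j$ and $b$, the maximum is attained by the Arzelà–Ascoli theorem and dominated convergence. The function $K$ is nonincreasing in $b$, and $K(\beta j,\beta b)=\beta K(j,b)$. The field $u_k$ is a maximizer for $K_k:=K(j_k,b_k)$. By Lemma 1, the momentum step is
$$j_{k+1}=\beta\big(j_k-\tfrac18\nabla g_k\big).\tag{5}$$

**Proposition 3.** *All rounds are well defined. The total energy $\mathcal E_k=\mathrm{Ent}(h_k)+\mathrm{Ent}(b_k)+8K_k$ satisfies $\mathcal E_0=2\Delta$ and*
$$\mathcal E_{k+1}+8\varepsilon K_{k+1}+\varepsilon\|e_k\|^2+\tfrac1{48}I(g_k)\le\mathcal E_k.\tag{6}$$

*Proof.* We argue by induction. Each round preserves finite second moments and integrability of $j$, and (6) keeps the entropies finite, so Lemma 1 applies at every round. We drop the index $k$ from $g,b,e,j,u,p$ and write $I=I(g)$.

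**Buffer.** Let $m=(g+b)/2$. Pointwise,
$$\phi(g)+\phi(b)-2\phi(m)=m\phi(g/m)+m\phi(b/m)\ge(\sqrt g-\sqrt m)^2+(\sqrt b-\sqrt m)^2\ge\tfrac12e^2.$$
Since $(h_{k+1},b_{k+1})=(1-2p)(g,b)+2p(m,m)$, convexity of $\phi$ gives
$$\mathrm{Ent}(h_{k+1})+\mathrm{Ent}(b_{k+1})\le\mathrm{Ent}(g)+\mathrm{Ent}(b)-\tfrac12\|e_+\|^2-\varepsilon\|e_-\|^2.\tag{7}$$
Also $b_{k+1}=b+p(g-b)$, and $p(g-b)\ge\varepsilon(g-b)$ for either sign of $g-b$. Hence
$$b_{k+1}\ge\beta b_k+\varepsilon g_k.\tag{8}$$

**Momentum.** Let $v\in\mathcal U$ and $w=v-u$. First-order optimality of $u$ on the convex set $\mathcal U$ gives
$$\langle v,j\rangle-\tfrac12\|v\|_b^2\le K_k-\tfrac12\|w\|_b^2.$$
Since $|w|\le\frac12$ and $\sqrt g\le\sqrt b+e_+$, we have $\|w\|_g\le\|w\|_b+\frac12\|e_+\|$. Together with (3), this yields
$$\begin{aligned}8\Big(\langle v,j-\tfrac18\nabla g\rangle-\tfrac12\|v\|_b^2\Big)&\le8K_k-\langle u,\nabla g\rangle+\sqrt I\,\|w\|_b-4\|w\|_b^2+\tfrac12\sqrt I\,\|e_+\|\\&\le8K_k-\langle u,\nabla g\rangle+\tfrac1{16}I+\tfrac16I+\tfrac38\|e_+\|^2.\end{aligned}$$
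By (8), $b_{k+1}\ge\beta b$, so (5) gives $K_{k+1}\le\beta K(j-\frac18\nabla g,b)$. Maximizing over $v$ and using $1/\beta\ge1+\varepsilon$, we find
$$8(1+\varepsilon)K_{k+1}\le8K_k-\langle u,\nabla g\rangle+\tfrac{11}{48}I+\tfrac38\|e_+\|^2.\tag{9}$$

Add (4), (7) and (9). The terms $\langle u,\nabla g\rangle$ cancel, and $\frac12-\frac38\ge\varepsilon$. This proves (6). □

Convexity gives $\mathrm{KL}(\rho_k\|\pi)\le\mathcal E_k/2\le\Delta$, which completes Proposition 1. From (6) we also obtain
$$\sum_kK_k\le\frac{n\Delta}4,\qquad\sum_k\|e_k\|^2\le2n\Delta,\qquad\sum_kI(g_k)\le96\Delta,\qquad\sup_k\|\sqrt{b_k}-1\|^2\le2\Delta.\tag{10}$$

### A.4 An Admissible Field from Isoperimetry

**Lemma 2.** *Let $f\in W^{1,1}(\pi)$ be nonnegative, with $I(f)<\infty$ and mean $\bar f=\int f\,d\pi$. There are $\Theta\ge0$ and $\xi\in\mathcal U$ such that*
$$-\langle\xi,\nabla f\rangle\ge\frac{\psi\Theta}{52},\qquad\|\xi\|^2\le\Theta,\qquad\|\sqrt f-1\|^2\le24\Theta+I(f)+6(\bar f-1)^2.$$

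*Proof.* **Smoothing.** Let $P_t$ be the Langevin semigroup, with generator $\mathcal Lv=\nabla\cdot\nabla v-\nabla V\cdot\nabla v$. Let $\vec P_t$ be the semigroup on vector fields generated by $\mathcal L-\nabla^2V$. It is self-adjoint on $L^2(\pi;\mathbb R^d)$ and satisfies
$$\vec P_t\eta=P_t\eta-\int_0^tP_{t-r}\big(\nabla^2V\,\vec P_r\eta\big)\,dr.\tag{11}$$
Its norm on every $L^p(\pi;\mathbb R^d)$, $1\le p\le\infty$, is therefore at most $e^t$. We use two standard facts.

- The identity $\nabla P_tv=\vec P_t\nabla v$ holds for $v\in C_c^\infty$ (Bakry, 1987). It extends to $W^{1,1}(\pi)$ by density.
- Since $\nabla^2V\succeq-1$, every bounded $v$ satisfies $|\nabla P_tv|^2\le\|v\|_\infty^2/(1-e^{-2t})$ (Bakry et al., 2014, Theorem 4.7.2). In particular, $\mathrm{Lip}(P_tv)\le2\|v\|_\infty/\sqrt t$ for $t\le1$.

Apply the second fact to the component of (11) along any unit vector. For $|\eta|\le1$, this gives
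$$\|\vec P_1\eta\|_\infty\le e,\qquad\mathrm{Lip}(\vec P_1\eta)\le2+4e\le13.\tag{12}$$

**Choice of the field.** Let $\hat f=P_1f$, and let $m$ be a median of $\hat f$. Define
$$\Lambda(z)=\int_0^{|z|}\min(r,1)\,dr,\qquad\Theta=\int\Lambda(\hat f-m)\,d\pi,\qquad\eta=-\min(|\hat f-m|,1)\frac{\nabla\hat f}{|\nabla\hat f|},$$
with $\eta=0$ where $\nabla\hat f=0$. Then $|\eta|\le1$ and $\|\eta\|^2\le2\Theta$. The function $\operatorname{sign}(\hat f-m)\Lambda(\hat f-m)$ has median zero, so (1) gives
$$\psi\Theta\le-\langle\eta,\nabla\hat f\rangle=-\langle\vec P_1\eta,\nabla f\rangle.$$
Set $\xi=\vec P_1\eta/52$. It belongs to $\mathcal U$ by (12), and $\|\xi\|\le e\|\eta\|/52$. The first two claims follow.

**Distance to equilibrium.** The function $\Lambda$ is even and convex, with $\Lambda(3z)\le9\Lambda(z)$ and $\Lambda(z)\le z^2/2$. Moreover, $(\sqrt z-1)^2\le2\Lambda(z-1)$ for $z\ge0$. Jensen's inequality gives $\Lambda(m-\bar f)\le\Theta$. Writing $\hat f-1=(\hat f-m)+(m-\bar f)+(\bar f-1)$, we obtain
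$$\big\|\hat f^{1/2}-1\big\|^2\le12\Theta+3(\bar f-1)^2.\tag{13}$$
Finally, $\hat f^{1/2}\ge P_1\sqrt f$, and $\hat f$ has the same mean as $f$. By the spectral theorem,
$$\big\|\sqrt f-\hat f^{1/2}\big\|^2\le2\big\langle\sqrt f,\sqrt f-P_1\sqrt f\big\rangle\le2\|\nabla\sqrt f\|^2=\tfrac12I(f).$$
Combining this with (13) proves the third claim. □

### A.5 Convergence of EA-JKO

*Proof of Theorem 1.* Define a moving average by $f_0=1$ and $f_{k+1}=\beta f_k+\varepsilon g_k$. Induction in (5) gives
$$j_k=-\frac{n-1}8\nabla f_k.\tag{14}$$
Put $r_k=\sqrt{b_k}-1$ and $q_k=\sqrt{f_k}-1$. Let $R_N^2=\sum_{k\le N}\|r_k\|^2$ and $S_N^2=\sum_{k\le N}\|q_k\|^2$.

**The kinetic energy controls the moving average.** Apply Lemma 2 to $f_k$, obtaining $\Theta_k$ and $\xi_k$. Set $a=(n-1)\psi/416$ and $t=\min(1,a/2401)$. Use $t\xi_k\in\mathcal U$ as a competitor in the definition of $K_k$. By (14) and $b_k\le2+2r_k^2$,
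$$K_k\ge ta\,\Theta_k-t^2\big(\Theta_k+\|r_k\|^2\big)\ge t^2\big(2400\,\Theta_k-\|r_k\|^2\big).$$
Hence Lemma 2 gives
$$\|q_k\|^2\le\frac{t^{-2}K_k+\|r_k\|^2}{100}+G(f_k),\qquad G(f):=I(f)+6(\bar f-1)^2.\tag{15}$$

The functional $G$ is convex and $G(f_0)=0$. Thus $G(f_{k+1})\le\beta G(f_k)+\varepsilon G(g_k)$, and so $\sum_kG(f_k)\le\sum_kG(g_k)$. Conservation of mass gives
$$|\bar g_k-1|=\tfrac12\Big|\int(g_k-b_k)\,d\pi\Big|\le\tfrac12\|e_k\|\,\|\sqrt{g_k}+\sqrt{b_k}\|\le\|e_k\|.$$
By (10), it follows that $\sum_kG(f_k)\le Cn\Delta$.

Also $t^{-2}\le C(1+\kappa/n^2)$, and $R_{N+n}^2\le R_N^2+2n\Delta$ by (10). Summing (15) therefore yields
$$S_{N+n}^2\le\frac1{100}R_N^2+C\Big(n+\frac\kappa n\Big)\Delta.\tag{16}$$

**The moving average controls the buffer.** By (8), $b_k-f_k\ge\beta^k(b_0-1)$. For $z\ge0$ we have $(1-\sqrt z)_+\le(1-z)_+\le2(1-\sqrt z)_+$. Hence
$$(r_k)_-\le2|q_k|+2\beta^k|r_0|.\tag{17}$$

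For the positive part, apply concavity of the square root to (8) and to the recursion for $f$:
$$r_{i+1}\ge r_i+\varepsilon e_i,\qquad q_{i+1}-q_i\ge\varepsilon(r_i+e_i-q_i).$$
Let $W=\{k,\dots,k+n-1\}$. The first inequality gives $r_i\ge r_k-\varepsilon\sum_{l\in W}|e_l|$ for $i\in W$. Summing the second over $W$ and using $\varepsilon n=1$, we get
$$(r_k)_+\le|q_{k+n}|+|q_k|+\frac1n\sum_{i\in W}\big(|q_i|+2|e_i|\big).\tag{18}$$

Take the norm of $\ell^2(\{0,\dots,N\};L^2(\pi))$ in (17) and (18). Since $\|r_0\|^2\le\Delta$, $\sum_k\beta^{2k}\le n$ and $\sum_k\|e_k\|^2\le2n\Delta$, the triangle inequality gives
$$R_N\le5S_{N+n}+5\sqrt{n\Delta}.\tag{19}$$

**Conclusion.** By (19) and (16),
$$R_N^2\le50S_{N+n}^2+50n\Delta\le\tfrac12R_N^2+C\Big(n+\frac\kappa n\Big)\Delta.$$
Each $R_N$ is finite, so $\sum_k\|r_k\|^2\le C(n+\kappa/n)\Delta$.

The density $\rho_{k+1}/\pi=(g_k+b_k)/2$ lies between $g_k$ and $b_k$. Thus $H(\rho_{k+1},\pi)\le\|r_k\|+\|e_k\|$. Together with (10) and $H^2(\rho_0,\pi)\le\Delta$, this proves the theorem. □

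## B Lower Bounds

*Proof of Proposition 2.* Take $V(x)=\sqrt{1+a^2x^2}$ with $0<a\le1$, so that $|V'|\le a$ and $|V''|\le1$. By scaling, the Cheeger constant is $c_*a$ and $\int|x|\,d\pi=m_*/a$, for universal $c_*,m_*>0$. Choose $a=1/(c_*\sqrt\kappa)$ and assume $\Delta\ge20m_*$.

Let $\rho_0$ be $\pi$ translated by $D=\Delta/a$. Since $V$ is $a$-Lipschitz, $\mathrm{KL}(\rho_0\|\pi)\le\Delta$. If $W_1(\rho_0,\rho)\le D/20$, then $\int|x-D|\,d\rho\le D/10$. Markov's inequality then gives $\rho(x>D/2)\ge4/5$, while $\pi(x>D/2)\le1/10$. Since $H$ dominates total variation,
$$W_1(\rho_0,\rho)\le D/20\quad\Longrightarrow\quad H(\rho,\pi)\ge7/10.\tag{20}$$

**JKO.** Minimality of each step gives $\sum_kW_2^2(\rho_k,\rho_{k+1})\le2\Delta$, so $W_1(\rho_0,\rho_k)\le\sqrt{2k\Delta}$. Thus (20) applies for all $k\le\Delta/(800a^2)$, which proves the first claim.

**Bounded speed.** Let $\mu\in\mathcal P_2(\mathbb R)$ and $\rho=g\pi=\mathrm{JKO}(\mu)$. Let $S$ be the nondecreasing map from $\rho$ to $\mu$. The optimality condition in Lemma 1 holds with $S$ in place of $T^{-1}$, so $g'=(S-\iota)g$. For a smooth, bounded, nondecreasing and Lipschitz function $\tilde S$, integration by parts gives
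$$\int(\tilde S-\iota)(S-\iota)\,d\rho=\int\big(1-\tilde S'+V'(\tilde S-\iota)\big)d\rho\le1+\|\tilde S-\iota\|_{L^2(\rho)}.$$
Let $\tilde S\to S$ in $L^2(\rho)$. Then $w=W_2(\mu,\rho)$ satisfies $w^2\le1+w$, so $w\le2$.

A round of bounded speed therefore moves the law by at most $3$ in $W_1$. Thus (20) applies for all $k\le\Delta/(60a)$, which proves the second claim. □

## C Proofs for the Sampler

### C.1 Rejection Steps

*Proof of Corollary 1.* Let $h=\bar\rho/\pi$, and suppose that $\omega:=\|\sqrt h-1\|^2\le1/4$. Since $(z-2)_+\le2(\sqrt z-1)^2$, the acceptance probability $Z=\int\min(h,2)\,d\pi$ is at least $1-2\omega\ge1/2$. The accepted law $\rho'=\min(h,2)\pi/Z$ satisfies
$$\mathrm{KL}(\rho'\|\pi)\le\chi^2(\rho'\|\pi)\le Z^{-2}\|\min(h,2)-1\|^2\le4(1+\sqrt2)^2\omega\le24\omega.$$

By Theorem 1 and convexity of $H^2$, a stage of length $N$ started from divergence $\Delta'$ has $\omega\le C\sqrt\kappa\,\Delta'/N$. A first stage of length $O(\sqrt\kappa(1+\Delta))$ therefore gives $\omega_1\le1/100$. Later stages of length $O(\sqrt\kappa)$ give $\omega_{i+1}\le\omega_i/2$. The divergence thus falls below $\delta$ after $O(\log(1/\delta))$ stages. The total rejection probability is at most $2\sum_i\omega_i\le0.04$. □

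### C.2 Reversible Markov Kernels

*Proof of Theorem 2.* Fields are now antisymmetric functions of $(x,y)$, and $\mathcal U$ consists of those bounded by $1/4$. Set
$$\nabla f(x,y)=f(y)-f(x),\qquad\langle v,w\rangle=\int vw\,dQ,$$
$$\|v\|_b^2=\int v(x,y)^2b(x)\,dQ,\qquad I(f)=4\int(\nabla\sqrt f)^2dQ.$$
The functional $I$ is convex, and (5) holds by definition. Symmetrizing the weight $b(x)$ shows that the clipped field $u_k$ is a maximizer for $K(j_k,b_k)$. The convention $0/0=0$ is consistent with this: by (8), $b_k(x)=b_k(y)=0$ forces $j_k(x,y)=0$.

The arguments of Appendices A.3 and A.5 apply unchanged once we verify (3), (4) and Lemma 2, with $\Phi$ in place of $\psi$.

**Inequality (3).** By symmetry of $Q$, we have $\langle w,\nabla g\rangle=2\int w\sqrt{g(x)}\,\nabla\sqrt g\,dQ$. Now apply the Cauchy–Schwarz inequality.

**Inequality (4).** Let $g$ be the density obtained from $h$ after the exponential time. For bounded $v$, the resolvent identity reads
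$$\int(g-h)v\,d\pi=\int g(x)(1+u)\nabla v\,dQ.$$
Young's inequality gives $hv\le\phi(h)+e^v-1$, so
$$\int(gv-e^v+1)\,d\pi\le\mathrm{Ent}(h)+\int g(x)(1+u)\nabla v\,dQ.$$
Take $v$ to be $\log g$ clipped to $[-\ell,\ell]$ and let $\ell\to\infty$. The left side increases to $\mathrm{Ent}(g)$. The last integrand is bounded above by the integrable function $\frac54g(y)$. Fatou's lemma and $\log z\le2(\sqrt z-1)$ give
$$\mathrm{Ent}(g)-\mathrm{Ent}(h)\le2\int(1+u)\Big(\sqrt{g(x)g(y)}-g(x)\Big)dQ=\langle u,\nabla g\rangle-\tfrac14I(g).$$
The last equality uses the antisymmetry of $u$.

**Lemma 2.** No smoothing is needed. Let $m$ be a median of $f$, and put
$$\Theta=\int\Lambda(f-m)\,d\pi,\qquad\theta=\min(|f-m|,1),\qquad\xi=-\tfrac14\max\{\theta(x),\theta(y)\}\operatorname{sign}\nabla f.$$
Then $\xi\in\mathcal U$ and $\|\xi\|^2\le\frac18\int\theta^2d\pi\le\Theta$.

Integrate the conductance bound over the level sets of $F=\operatorname{sign}(f-m)\Lambda(f-m)$, which has median zero. This gives
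$$2\Phi\Theta\le\int|\nabla F|\,dQ\le\int\max\{\theta(x),\theta(y)\}\,|\nabla f|\,dQ=-4\langle\xi,\nabla f\rangle.$$
Finally, (13) holds with $f$ in place of $\hat f$. All three claims of Lemma 2 follow, which completes the proof. □
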